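# THE EMPIRICAL DISCREPANCY OVER MONOTONE SETS AND A RELATED INEQUALITY OF ERDŐS–SZEKERES TYPE

Claude

*Autonomous unpublished manuscript*

> Attach independent random signs to $n$ points in the plane, no two of which lie on a common horizontal or vertical line. It is shown that the expected maximal sum over lower layers, multiplied by the expected maximal sum over their mirror images, is at least $cn(\log n/\log\log n)^{3/2}$. Consequently, for every distribution on $R_\beta$ that is not carried by countably many lines parallel to the axes, the empirical discrepancy over the $[0,1]$-valued functions monotone in each variable is almost surely eventually at least a constant multiple of $n^{-1/2}(\log n/\log\log n)^{3/4}$. The law of the iterated logarithm therefore fails for all such distributions. Neither power of $\log n$ can be increased.

*AMS subject classifications.* Primary 60F15; secondary 05D10, 60C05, 62G05.

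*Key words and phrases.* Lower layers, law of the iterated logarithm, Erdős–Szekeres theorem, up-right matching, isotone regression.

**1. Introduction.** Let $T_1,T_2,\ldots$ be i.i.d. points of $R_\beta$ with distribution $\mu$, and let $\mu_n$ be the empirical measure of the first $n$. Write $\mathscr L$ for the lower layers, that is, the Borel sets which contain, together with any point, all points coordinatewise below it. Write $\mathscr M$ for the Borel functions $R_\beta\to[0,1]$ which are monotone in each variable, in either direction. For a class of sets $\mathscr A$, put

$$D_n^{\mathscr A}=\sup_{A\in\mathscr A}|\mu_n(A)-\mu(A)|,\qquad I_n=\sup_{\phi\in\mathscr M}\Big|\int\phi\,d(\mu_n-\mu)\Big|.$$

In the plane, let $\mathscr L'$ consist of the mirror images of the lower layers in the first axis. Integrating over level sets shows that there $I_n=\max(D_n^{\mathscr L},D_n^{\mathscr L'})$.

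The class $\mathscr M$ was studied by Dehardt (1971). Wright (1981) corrected Dehardt's criterion and determined the distributions for which $I_n$, or $D_n^{\mathscr L}$, tends to zero. His motivation was isotone regression, and the point of his theorem is that it covers every design distribution, however singular. He closed with the question of the law of the iterated logarithm, which had been disproved for lower layers when $\beta>2$ by Steele (1977) but was undecided when $\beta=2$.

For the uniform distribution on the square the question has been settled. Dudley (1982) proved a lower bound of order $n^{-1/2}(\log n)^{1/2}(\log\log n)^{-1/2-\delta}$. Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988) found the exact order $n^{-1/2}(\log n)^{3/4}$. Leading constants for related white noise problems were obtained by Otto, Palmieri and Wagner (2025) and by Cheng, Otto and Palmieri (2026). These arguments use the homogeneity of the noise to know how much mass lies between two curves.

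For an arbitrary configuration of points, the available tool is the theorem of Erdős and Szekeres (1935). It supplies a monotone sequence of $n^{1/2}$ points, and so gives only the order $n^{-1/2}$. This leaves open whether some singular distribution with continuous marginals, or some carefully arranged fixed design, avoids the logarithm for both $\mathscr L$ and $\mathscr L'$.

We show that none does. In the plane, if the marginals are continuous,

$$ED_n^{\mathscr L}\cdot ED_n^{\mathscr L'}\ \ge\ c\,\ell_n^2/n,\qquad\text{where}\quad \ell_n=(\log n/\log\log n)^{3/4}.$$

Thus $3/4$ is the least possible exponent of the logarithm in $I_n$, and the uniform distribution attains it. The result follows from an inequality for fixed points with distinct coordinates. The lower bounds differ from the upper bounds for the uniform distribution by a power of $\log\log n$, which we have not been able to remove.

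**2. Results.** Throughout, $n\ge3$, and $c$ and $C$ denote positive absolute constants whose values may change. We say that a discrepancy obeys the law of the iterated logarithm if it is almost surely $O((n^{-1}\log\log n)^{1/2})$. Two cases indicate what can be expected.

EXAMPLE. If $\mu$ is uniform on the diagonal of the unit square, then $D_n^{\mathscr L}$ is the Kolmogorov–Smirnov statistic and obeys the law, while $D_n^{\mathscr L'}=1$. So a lower bound for all distributions with continuous marginals must involve both classes. If $\mu$ is carried by finitely many lines parallel to the axes, then $I_n$ is bounded by a sum of one-dimensional discrepancies and obeys the law. So some condition on ties is needed.

THEOREM 1. (a) *If $\beta=2$ and both marginals of $\mu$ are continuous, then $ED_n^{\mathscr L}\cdot ED_n^{\mathscr L'}\ge c\,\ell_n^2/n$.*

(b) *If $\beta\ge2$ and $\mu$ is not carried by countably many lines parallel to the axes, then $\liminf n^{1/2}I_n/\ell_n>0$ a.s.*

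(c) *Let $\beta=2$, and suppose that $\mu\ge\nu$ for a nonzero measure $\nu$ which has continuous marginals and is symmetric about a horizontal line. Then $\liminf n^{1/2}D_n^{\mathscr L}/\ell_n>0$ a.s.*

*In particular, the law of the iterated logarithm fails for $I_n$ in* (b) *and for $D_n^{\mathscr L}$ in* (c).

PROOF. For a finite set $P\subset R_2$ and independent uniform signs $\epsilon_x$, define

$$V(P)=E\max_{L\in\mathscr L}\sum_{x\in P\cap L}\epsilon_x .$$

Put $V'(P)=V(P^*)$, where $*$ denotes reflection in the first axis. Call $P$ *generic* if no two of its points share a coordinate. The proof of Theorem 2 will show that

$$V(P)\,V'(P)\ \ge\ c\,n\,\ell_n^2\qquad\text{for every generic set $P$ of $n$ points.}\tag{1}$$

Let $\mathscr A$ be the lower layers of $R_\beta$ for any choice of directions of the axes. Give the $T_k$ independent signs, and split the sample according to these signs. Since $kED_k^{\mathscr A}$ increases with $k$ by Jensen's inequality,

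$$E\sup_{A\in\mathscr A}\Big|\sum_{k\le n}\epsilon_k\chi_A(T_k)\Big|\ \le\ 2nED_n^{\mathscr A}+n^{1/2}.\tag{2}$$

Under the hypothesis of (a), the sample $P_n$ is almost surely generic. Some half-plane belonging to both classes has measure $1/2$, so $nED_n^{\mathscr L}\ge n^{1/2}/4$. Hence $EV(P_n)\le6nED_n^{\mathscr L}$, and likewise for $V'$. Now (a) follows from (1) and the inequality $EV\cdot EV'\ge(E(VV')^{1/2})^2$.

In (b) there are two coordinates which, with positive probability, both avoid the atoms of their marginals. Otherwise countably many lines parallel to the axes would carry $\mu$. Let $\nu$ be the restriction of $\mu$ to this event. In (c), let $\nu$ be the given measure.

In either case, retain each $T_k$ with probability $(d\nu/d\mu)(T_k)$. Let $P_n$ consist of the retained points among the first $n$, projected on the two coordinates. This set is almost surely generic, and with probability tending to one it has at least $n\nu(R_\beta)/2$ points. By (1),

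$$\liminf\ E[V(P_n)+V'(P_n)]/(n^{1/2}\ell_n)>0 .$$

In (c) the two expectations are equal by symmetry. Deleting terms does not increase the left side of (2), again by Jensen's inequality. Hence (b) and (c) hold with $EI_n$ and $ED_n^{\mathscr L}$ in place of $I_n$ and $D_n^{\mathscr L}$.

Finally, by the bounded differences inequality (McDiarmid (1989)), each discrepancy differs from its mean by more than $t$ with probability at most $2\exp(-2nt^2)$. For $t=\delta\ell_n n^{-1/2}$ this is summable for every $\delta>0$, and the Borel–Cantelli lemma completes the proof.

Part (c) applies to singular laws such as the product of two Cantor distributions. It also applies to every planar law with a nonzero absolutely continuous part. Such a law dominates a multiple of Lebesgue measure on a set of positive area, and this set meets its reflection in the horizontal line through a point of density in positive area.

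We turn to fixed points $t_1,\ldots,t_n$ in the plane, and write $S_n(A)=\sum_{k\le n}X_k\chi_A(t_k)$.

THEOREM 2. *Suppose that no two of $t_1,\ldots,t_n$ share a coordinate. Let $X_1,\ldots,X_n$ be independent, with $EX_k=0$ and $E|X_k|\ge a>0$. Then*

$$E\max_{L\in\mathscr L}S_n(L)\ \cdot\ E\max_{L\in\mathscr L'}S_n(L)\ \ge\ c\,a^2n\Big(\frac{\log n}{\log\log n}\Big)^{3/2}.$$

For the uniform distribution on the square, the results quoted above give $ED_n^{\mathscr L}=ED_n^{\mathscr L'}\le Cn^{-1/2}(\log n)^{3/4}$. By (2) there are then generic sets with $VV'\le Cn(\log n)^{3/2}$. So the powers of $\log n$ in both theorems are best possible.

Theorem 2 limits what a choice of design can achieve in isotone regression. Let $Y_k=m(t_k)+X_k$, and let $\hat m$ be the least squares estimator among functions nondecreasing in both variables. Since $\hat m-\delta\chi_L$ is also such a function for $\delta>0$ and $L\in\mathscr L$, we have $\sum_k(Y_k-\hat m(t_k))\chi_L(t_k)\ge0$. Therefore

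$$\sum_k|\hat m(t_k)-m(t_k)|\ \ge\ \max_{L\in\mathscr L}(-S_n(L)).$$

The same holds with $\mathscr L'$ for functions nondecreasing in the first variable and nonincreasing in the second. Thus for every generic design, one of these two estimators has mean absolute error at least $ca\ell_nn^{-1/2}$ at every regression function, constants included.

PROOF OF THEOREM 2. For all real $t$,

$$E|X_k-t|\ge\max(|t|,a-|t|)\ge\max(|t|,a/2)=E|a\epsilon/2-t|,$$

where $\epsilon$ is a uniform sign. So $X_k$ dominates $a\epsilon/2$ in the convex order. The maxima are convex in each $X_k$, and it suffices to prove (1).

Two ideas are borrowed. Points are located by a pair of ranks, as in Seidenberg's (1959) proof of the Erdős–Szekeres theorem. A choice between two paths is worth the square root of the number of points between them, as in the lower bounds of Dudley and Shor. The additional step is to shear both ranks at once, which will replace any assumption of homogeneity.

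For points $p,q$ of the plane, write $p\preceq q$ if $p_1\le q_1$ and $p_2\ge q_2$, and write $p\prec q$ if both inequalities are strict. Write $p\le q$ for the coordinatewise order, and $p<q$ if both coordinates of $p$ are strictly smaller. For sets, $A\prec B$ means that $x\prec y$ for all $x\in A$ and $y\in B$. All finite point sets below are generic.

LEMMA 1. (i) *If $A\subset B$, then $V(A)\le V(B)\le V(A)+|B\setminus A|/2$.*

(ii) *If $A\prec B$, then $V(A\cup B)=V(A)+V(B)$.*

(iii) *If no point of $M$ is $\le$ a point of $A$ or $\ge$ a point of $B$, then*

$$V(A\cup B\cup M)\ \ge\ \min(V(A),V(B))+|M|^{1/2}/4 .$$

PROOF. If a layer is chosen using the signs on $A$ only, the other signs contribute zero on average. This gives the first inequality in (i). The second holds because $E\epsilon^+=1/2$. In (ii), the lower layer generated by optimal subsets of $A$ and of $B$ contains no other points of $A\cup B$.

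For (iii), let $Z=\sum_{x\in M}\epsilon_x$. If $Z\le0$, take the smallest lower layer which is optimal for $A$ with a given trace on $A$. It misses $M$. If $Z>0$, take the largest lower layer which is optimal for $B$ with a given trace on $B$. It contains $M$. Given $Z$, the expected sum is $V(A)$ in the first case and $V(B)+Z$ in the second. Finally, Hölder's inequality gives $E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge(|M|/3)^{1/2}$, so $EZ^+\ge|M|^{1/2}/4$.

For $b\ge1$, a *$b$-string* in $A$ is a sequence $B_1\prec\cdots\prec B_r$ of nonempty subsets of $A$, called blocks, with $V(B_j)\le b$ for each $j$. Its *value* is $\sum_jV(B_j)$. Let $V_b(A)$ be the greatest value of a $b$-string in $A$, and put $V_b'(A)=V_b(A^*)$. By Lemma 1,

$$\min(V(A),b-1)\ \le\ V_b(A)\ \le\ V(A).\tag{3}$$

For the first inequality, delete points of $A$ one at a time until a single admissible block remains.

Let $H(b,\lambda)$ be the assertion that

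$$\lambda|P|\ \le\ (V_b(P)+b)(V'_b(P)+b)\qquad\text{for every generic set }P.$$

A single point has $V=1/2$. The lengths of the longest decreasing and longest increasing sequences in $P$ have product at least $|P|$, by the Erdős–Szekeres theorem. Hence $H(1,1/4)$ is true.

LEMMA 2. *Let $b\ge1$ and $\lambda\ge1/4$. Let $N\ge10^6\lambda^{1/3}$ be a multiple of $80$, and put $\eta=200/N^2$. Then $H(b,\lambda)$ implies $H(2N^4b,(1+\eta)\lambda)$.*

We first deduce (1). Starting from $(b_0,\lambda_0)=(1,1/4)$, apply Lemma 2 repeatedly, each time with the least admissible $N$. The increments $\lambda_{k+1}^{2/3}-\lambda_k^{2/3}$ lie between two positive absolute constants. Hence $\lambda_k\ge ck^{3/2}$. Also the $k$th value of $N$ is at most $Ck^{1/2}$, so $b_k\le(Ck)^{2k}$.

For large $n$, take $k=\lfloor\log n/(5\log\log n)\rfloor$, so that $b_k\le n^{1/2}$. Lemma 1(iii), with $A$ and $B$ empty, gives $V(P),V'(P)\ge n^{1/2}/4$ when $|P|=n$. Thus $H(b_k,\lambda_k)$ and (3) yield $\lambda_kn\le25\,V(P)V'(P)$. For bounded $n$ it is enough that $VV'\ge n/16$. This proves (1).

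The rest of the proof is devoted to Lemma 2. Assume $H(b,\lambda)$, fix a generic set $P$, and put

$$w=N^4b,\qquad h=w/N,\qquad \Delta=400\eta w,\qquad \alpha=\Delta/(2h).$$

Then $\eta<10^{-9}$, $b<10^{-6}\eta h$ and $\alpha=40000/N<1/2$.

We begin with the ranks. For any point $p$ of the plane, and for $p\preceq q$, define

$$g(p)=V_{2w}(\{x\in P:\ x_1\le p_1,\ x_2>p_2\}),$$

$$P(p,q)=\{x\in P:\ p_1<x_1\le q_1,\ q_2<x_2\le p_2\}.$$

Strings may be concatenated, so

$$g(q)-g(p)\ \ge\ V_{2w}(P(p,q))\ \ge\ V_b(P(p,q))\qquad\text{for }p\preceq q.\tag{4}$$

In particular $g$ is nondecreasing for $\preceq$. For points $x\prec z$ of $P$ we have $g(x)<g(z)$, since the block $\{x\}$ can be appended.

For $x\in P$, let $f(x)$ be the value at $x^*$ of the function $g$ constructed from $P^*$. Then $x<z$ implies $f(x)<f(z)$. Reflection of $P$ interchanges $g$ with $f$ and $V$ with $V'$, so every statement below has a mirror version.

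Let $\operatorname{osc}_Ag$ be the difference between the largest and smallest values of $g$ on $A\subset P$. If $x$ and $z$ belong to the first and last blocks of a string in $A$, the other blocks lie in $P(x,z)$. So (4) gives $V_b(A)\le\operatorname{osc}_Ag+2b$. By this, its mirror version and $H(b,\lambda)$,

$$\lambda|A|\ \le\ (\operatorname{osc}_Ag+3b)(\operatorname{osc}_Af+3b)\qquad\text{for }A\subset P.\tag{5}$$

The map $x\mapsto(g(x),f(x))$ sends $P$ into $[0,V_{2w}(P)]\times[0,V'_{2w}(P)]$. This rectangle is covered by at most $(V_{2w}(P)+w)(V'_{2w}(P)+w)/w^2$ half-open squares of side $w$. It therefore suffices to show that the set $Q$ of points sent to any one such square satisfies $\lambda|Q|\le(1-\eta)w^2$. Suppose instead that

$$\lambda|Q|>(1-\eta)w^2.\tag{6}$$

After subtracting constants from $g$ and $f$, we may take the square to be $[0,w)^2$.

The plan is as follows. By (6), most thin rows of the square carry strings which are nearly optimal in (4). Lemma 1(iii) then prevents a string from crossing such rows cheaply. This permits a shear of $g$, and in the same way a shear of $f$. The two shears together reduce area, which will contradict (6).

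Define the rows $Q_i=\{x\in Q:(i-1)h\le f(x)<ih\}$ for $1\le i\le N$. By (5), $\lambda|Q_i|\le(1+\eta)wh$. Call row $i$ *full* if $\lambda|Q_i|\ge(1-319\eta)wh$. The shortfalls $(1+\eta)wh-\lambda|Q_i|$ sum to less than $2\eta w^2$ by (6), so

$$\text{fewer than }N/160\text{ rows fail to be full.}\tag{7}$$

Let $\gamma_i$ be a $b$-string of greatest value in $Q_i$. Since $V_b'(Q_i)\le h+2b$, the hypothesis $H(b,\lambda)$ shows that

$$\gamma_i\text{ has value at least }(1-321\eta)w\text{ if row $i$ is full.}\tag{8}$$

In any string, we choose one point from each block and call these points *markers*. The following observation will be used twice:

$$\begin{gathered}\text{if $p$ is $\preceq$-comparable with every marker, then all blocks $B$}\\ \text{but at most two satisfy $B\prec p$ or $p\prec B$.}\end{gathered}\tag{9}$$

Indeed, if exactly $j$ markers are $\preceq p$, only $B_j$ and $B_{j+1}$ can be exceptions.

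Let $L_i$ be the lower layer generated by $Q_1\cup\cdots\cup Q_{i-1}$ and the markers of $\gamma_i$. These layers are closed and increase with $i$. The layer $L_i$ contains $Q_j$ for $j<i$, and it misses $Q_j$ for $j>i$ because $f$ is increasing.

A point is interior to $L_i$ exactly when it is $<$ some point of $L_i$. Consequently any two points of $\partial L_i$ are $\preceq$-comparable. Moreover the markers of $\gamma_i$ lie on $\partial L_i$, since none of them is $<$ another marker or a point of a lower row.

LEMMA 3. *If row $i$ is full, and $p\preceq p'$ are points of $\partial L_i$ with $g(p),g(p')\in[0,w]$, then*

$$V(Q_i\cap P(p,p'))\ \ge\ g(p')-g(p)-\Delta .$$

PROOF. By (9), all but four blocks of $\gamma_i$ lie before $p$, between $p$ and $p'$, or after $p'$, in the sense of $\prec$. If there are blocks before $p$, take $x$ in the first. The others lie in $P(x,p)$, and $g(x)\ge0$. So by (4) the blocks before $p$ have total value at most $g(p)+b$. Similarly, those after $p'$ have total value at most $w-g(p')+b$. By (8), the blocks in between have total value at least $g(p')-g(p)-321\eta w-6b$. Now apply Lemma 1(i) and (ii).

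Call row $i$ *regular* if $i$ is even, $i<N$, and rows $i-1$, $i$ and $i+1$ are full. Consider the three windows

$$J_1=[0,w/5],\qquad J_2=[2w/5,3w/5],\qquad J_3=[4w/5,w].$$

A *gate* of row $i$ in the window $J$ is a pair $p\preceq q$ such that

$$p\in\partial L_{i-1},\qquad q\in\partial L_{i+1},\qquad g(p),g(q)\in J,\qquad V_b(P(p,q))\ge g(q)-g(p)-\Delta .$$

LEMMA 4. *A regular row has gates in at most one window.*

PROOF. Suppose that row $i$ has a gate $(p,q)$ in one window and a gate $(p',q')$ in a later window, so that $g(p')-g(q)\ge w/5$. Since $p$ and $p'$ lie on $\partial L_{i-1}$ and $g(p)<g(p')$, we have $p\preceq p'$. Likewise $q\preceq q'$. Put

$$A=(Q_{i-1}\cap P(p,p'))\cup P(p',q'),\qquad B=P(p,q)\cup(Q_{i+1}\cap P(q,q')).$$

Both sets lie in $P(p,q')$. By Lemma 1(ii), Lemma 3 and the definition of a gate,

$$\min(V(A),V(B))\ \ge\ g(q')-g(p)-2\Delta .\tag{10}$$

Let $M=\{x\in Q_i:g(q)<g(x)<g(p')\}$. The rest of $Q_i$ consists of two sets on which the oscillations of $g$ sum to at most $4w/5$. So (5) gives $\lambda|Q_i\setminus M|\le(4/5+\eta)wh$. Since row $i$ is full and $\lambda\le10^{-18}N^3$,

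$$|M|\ \ge\ \frac{wh}{10\lambda}\ \ge\ 10^{17}\,\frac{w^2}{N^4}\ >\ 64\Delta^2 .\tag{11}$$

We next locate $M$. Let $x\in M$, so that $x\notin L_{i-1}$ and $x\in L_{i+1}$.

We cannot have $x\le p'$, because $p'\in L_{i-1}$. Nor can we have $p'\preceq x$, because $g(x)<g(p')$. Hence $x_2>p'_2$.

We cannot have $q<x$, because $q\in\partial L_{i+1}$. Nor can we have $x\preceq q$, because $g(x)>g(q)$. Hence $x_2\le q_2$. Thus

$$q'_2\le p'_2<x_2\le q_2\le p_2 .\tag{12}$$

Since $x\le p$ and $q'<x$ are also impossible, (12) gives $p_1<x_1\le q'_1$. Therefore $M\subset P(p,q')$.

A point $x\in M$ is not $\le$ any point of $Q_{i-1}$, since $f$ is increasing. By (12) it is not $\le$ any point of $P(p',q')$. In the same way it is not $\ge$ any point of $Q_{i+1}$ or of $P(p,q)$. So Lemma 1(iii) applies to $A$, $B$ and $M$. Together with (10) and (11), it gives

$$V(P(p,q'))>g(q')-g(p).$$

Also $2w-1>w\ge g(q')-g(p)$. By (3), then, $V_{2w}(P(p,q'))>g(q')-g(p)$, which contradicts (4).

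For $j=1,2,3$, let $W_j$ be the set of regular rows with no gate in $J_j$. Let $G_j$ be a continuous function on the line with slope $\alpha$ on the intervals $((i-1)h,ih)$, $i\in W_j$, and slope zero elsewhere. It increases by $\Delta/2$ across each of these intervals.

LEMMA 5. *If $A\subset Q$ and $g(A)\subset J_j$, then*

$$V_b(A)\ \le\ \operatorname{osc}_A(g-G_j\circ f)+\Delta+2b .$$

PROOF. Take a $b$-string in $A$, which we may assume has at least two blocks. Join its markers in order by line segments, and let $x\in Q_u$ and $z\in Q_v$ be the ends of the resulting polygon. The polygon is totally ordered by $\preceq$, so $g$ maps it into $J_j$.

For $u<l<v$ we have $x\in L_l$ and $z\notin L_l$. Let $p^l$ be the last point of the polygon in $L_l$. Then $p^l\in\partial L_l$, and these points occur along the polygon in the order of $l$.

Let $\kappa$ be the number of $i\in W_j$ with $u+1<i<v-1$. For each such $i$, the pair $(p^{i-1},p^{i+1})$ is not a gate, so

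$$V_b(P(p^{i-1},p^{i+1}))<g(p^{i+1})-g(p^{i-1})-\Delta .$$

The corresponding $\kappa$ arcs of the polygon do not overlap, because the indices $i$ are even.

Cut the polygon at the ends of these arcs. Discard the first and last blocks, and the at most $4\kappa$ blocks which are exceptional in (9) for some cut point. Each remaining block lies in $P(p,q)$ for two consecutive points $p,q$ among $x$, $z$ and the cut points. Apply the last display to the $\kappa$ arcs and (4) to the others. The value of the string is then at most

$$g(z)-g(x)-\kappa\Delta+(4\kappa+2)b\ \le\ g(z)-g(x)-\kappa\Delta/2+2b .$$

At most $\kappa+2$ members of $W_j$ satisfy $u\le i\le v$. Hence $G_j(f(z))-G_j(f(x))\le(\kappa+2)\Delta/2$, and the lemma follows.

The mirror construction uses columns in place of rows. It gives nondecreasing piecewise linear functions $F_1,F_2,F_3$, with slopes at most $\alpha$, such that

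$$V'_b(A)\ \le\ \operatorname{osc}_A(f-F_k\circ g)+\Delta+2b\qquad\text{if }A\subset Q,\ f(A)\subset J_k.\tag{13}$$

We now choose a pair of windows in which both shears are large. Let $J_k^\circ$ be the interval of length $w/20$ concentric with $J_k$. Its endpoints are multiples of $2h$, and it spans $N/40$ even rows. A row which is not full prevents at most two rows from being regular. So by (7), at least $N/80$ of the rows spanned by $J_k^\circ$ are regular.

By Lemma 4, for all values of $j$ except at most one, at least half of these regular rows belong to $W_j$. For such $j$, the increase of $G_j$ over $J_k^\circ$ is at least $(N/160)(\Delta/2)\ge\eta Nw$. Likewise, for each $j$, the increase of $F_k$ over $J_j^\circ$ is at least $\eta Nw$ for all values of $k$ except at most one. At most six of the nine pairs $(j,k)$ are excluded, so we may fix a pair for which both bounds hold.

Let $(s_0,y_0)$ be the center of $J_j\times J_k$. Put $G=G_j-G_j(y_0)$, $F=F_k-F_k(s_0)$ and $\rho=w/20$, and define

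$$\Phi(s,y)=\big(s-s_0-G(y),\ y-y_0-F(s)\big),\qquad R=\Phi^{-1}([-\rho,\rho]^2).$$

Since $\alpha<1/2$, the map $\Phi$ is a piecewise affine homeomorphism of the plane, and

$$J_j^\circ\times J_k^\circ\ \subset\ R\ \subset\ J_j\times J_k .$$

Its Jacobian is $1-F'(s)G'(y)$, where the primes here denote derivatives. Therefore

$$\operatorname{area}(R)=4\rho^2+\iint_RF'(s)G'(y)\,ds\,dy\ \ge\ 4\rho^2+(\eta Nw)^2=4\rho^2+200\eta w^2.\tag{14}$$

Let $A$ be the set of $x\in Q$ with $(g(x),f(x))\in R$. On $A$, both $g-G\circ f$ and $f-F\circ g$ have oscillation at most $2\rho$. By Lemma 5, (13) and $H(b,\lambda)$,

$$\lambda|A|\ \le\ (2\rho+\Delta+3b)^2\ \le\ 4\rho^2+81\eta w^2.\tag{15}$$

To count the other points, divide $[0,w)^2$ into half-open cells of side $w/N^2=N^2b$. By (5), the number of points sent to a cell is at most $(1+\eta)/\lambda$ times its area. The boundary of $R$ lies on four graphs, each of slope at most $1/2$ over one of the axes. It therefore meets at most $8N^2$ cells, whose total area is at most $\eta w^2$. Summing over the cells not contained in $R$,

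$$\lambda|Q\setminus A|\ \le\ (1+\eta)\big(w^2-\operatorname{area}(R)+\eta w^2\big)\ \le\ w^2-\operatorname{area}(R)+3\eta w^2.\tag{16}$$

Adding (15) and (16) and using (14), we obtain $\lambda|Q|\le(1-116\eta)w^2$. This contradicts (6). Lemma 2 is proved, and with it Theorem 2.

Each application of Lemma 2 adds a multiple of $\lambda^{1/3}$ to $\lambda$, which accounts for the exponent $3/2$. Each also multiplies $b$ by a power of $\lambda$ rather than by a constant, and this is the only source of the factor $\log\log n$. It remains open whether (1) holds with $(\log n)^{3/2}$ in place of $\ell_n^2$, that is, whether uniform random points minimize $VV'$ up to a constant factor.
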